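# How much can smoothing improve a nonparametric estimator for ruin probability?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine what smoothing can gain over the empirical plug-in estimator when the ruin probability in the classical risk model is estimated from $n$ claims. The Poisson intensity is known, the net profit condition holds, the claims have a finite fourth moment, and the error is the mean integrated squared error over a bounded interval of initial surpluses. For a Lipschitz claim density of bounded variation, the kernel estimator of Zhang, Yang and Yang gains at most $O(n^{-2})$, whatever small nonrandom bandwidth is used. This holds for symmetric probability kernels with a finite third absolute moment, and for signed ones too if the density is positive at zero. On a Sobolev neighbourhood of integer order $m$, the largest gain that any estimator can guarantee has order $n^{-2}\log^2n$ for $m=1$ and $n^{-(2m+4)/(2m+1)}$ for $m\ge2$. We find the exact constants and construct a single estimator that attains all of them.

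**Keywords:** Ruin probability; Fourier transform; Kernel; Deficiency; Second order minimax risk; Adaptive estimation.

## 1 Introduction

In the classical risk model the surplus of an insurer at time $t$ is
$$U_t=u+ct-\sum_{j=1}^{N_t}X_j .$$
Here $u\ge0$ is the initial surplus, $c$ is the premium rate and $\{N_t\}$ is a Poisson process of intensity $\lambda$. The claims $X_j$ are positive, i.i.d. and independent of $\{N_t\}$, with density $f$, distribution function $F=1-\overline F$ and mean $\mu$. We take $c$ and $\lambda$ as known, and estimate the ruin probability
$$\psi(u)=\mathbb P\Big(\inf_{t\ge0}U_t<0\Big)$$
from a sample $X_1,\dots,X_n$.

The simplest estimator is the plug-in $\psi_n$, the ruin probability computed from the empirical distribution $F_n$. Estimators of empirical type were studied by Frees (1986), Hipp (1989), Croux and Veraverbeke (1990), Pitts (1994) and Politis (2003). Mnatsakanov et al. (2008) used regularized Laplace inversion. Zhang, Yang and Yang (2014) inserted a kernel density estimator into a Fourier inversion formula, with the aim of reducing the variance. They proved that the mean squared error is $O(n^{-1})$, and suggested bandwidths of order $n^{-1/2}$ and $n^{-2/5}$ on the basis of upper bounds.

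The plug-in already has error $O(n^{-1})$, so such bounds cannot tell whether smoothing is of any use. To decide this, fix $b>0$ with $F(b)>0$ and define the *gain* of an estimator $\tilde\psi$ by
$$\Delta_n(\tilde\psi,f)=\mathbb E_f\int_0^b(\psi_n-\psi)^2du-\mathbb E_f\int_0^b(\tilde\psi-\psi)^2du .$$
One extra observation is worth a gain of order $n^{-2}$. Hence, up to a constant factor, $n^2\Delta_n$ is the number of claims that smoothing saves. This is the deficiency of Hodges and Lehmann (1970).

Assume $\lambda\mu<c$ and $\mathbb EX^4<\infty$. We first show that, for Lipschitz densities of bounded variation, the kernel estimator with a small nonrandom bandwidth saves at most a bounded number of claims. With a probability kernel and a bandwidth of order $n^{-2/5}$, it wastes a number of order $n^{2/5}$. Kernels of higher order do not help when $f(0)>0$.

Nevertheless, smoothing of another kind saves unboundedly many claims. On a Sobolev neighbourhood of integer order $m$, the best guaranteed saving has order $\log^2n$ for $m=1$ and $n^{(2m-2)/(2m+1)}$ for $m\ge2$. We obtain the exact constant, and an estimator that attains it without knowing the neighbourhood.

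The closest earlier work concerns the distribution function. There, in contrast with our first result, ordinary kernels have unbounded deficiency gains (Reiss (1981), Falk (1983)). The exact second order minimax risk and an adaptive estimator were found by Golubev and Levit (1996a, b). Dalalyan et al. (2006) and Dalalyan (2007) developed such a theory for a shift parameter, and our neighbourhoods are modelled on theirs. Chen (2008) found that kernel smoothing does not improve the estimation of expected shortfall.

We borrow the form of the least favourable prior from Pinsker (1980), and blockwise shrinkage from Efromovich and Pinsker (1984) and Rigollet (2006). The lower bound uses the integration by parts behind the van Trees inequality (Gill and Levit (1995)). To our knowledge, no second order optimality result was available for the ruin probability. Here the functional is nonlinear, its influence function is unbounded and depends on $f$, the density may jump at zero, and the order $m=1$ is critical.

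Section 2 constructs the estimator and Section 3 states the results. Section 4 applies them to the three models of Zhang et al. (2014), and Section 5 concludes. The propositions are proved in Appendix A and the supporting lemmas in Appendix B.

## 2 The estimator

Integrals without limits are over $\mathbb R$, and $\phi_v(s)=\int e^{isx}v(x)dx$. Functions on $[0,\infty)$ are extended by zero. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ without subscripts refer to $L^2[0,b]$. Put
$$\beta=\lambda/c,\qquad\rho=\beta\mu,\qquad\kappa=\beta(1-\rho),\qquad p=F(b),\qquad a=\beta\overline F\,\mathbf 1_{[0,\infty)} .$$
For $\rho<1$ the measure $\nu=\sum_{j\ge0}a^{*j}$ is finite. Write $\nu=\delta_0+q$ and $\nu^{*2}=\delta_0+q_2$, so that $q_2=2q+q*q$. The Pollaczek–Khinchine formula reads
$$\psi(u)=1-(1-\rho)(1+\varphi(u)),\qquad\varphi(u)=\int_0^uq(x)dx .\tag{2.1}$$
We have $q=\nu*a\le\beta/(1-\rho)$, and $q'=\beta(q-f-f*q)$ on $(0,\infty)$. Hence $q$ and $q_2$ are bounded and Lipschitz on $[0,\infty)$ whenever $f$ is bounded.

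Let $\hat\rho=\beta n^{-1}\sum_jX_j$, and let $\phi_{emp}$ be the empirical characteristic function. For a kernel $K$ and a bandwidth $h$, the estimator of Zhang et al. (2014) is
$$\hat\psi_{n,h}(u)=1-(1-\hat\rho)(1+\hat\varphi_{n,h}(u)),\tag{2.2}$$
where $\hat\varphi_{n,h}(u)$ is the truncation to $[-M,M]$ of
$$\frac1{2\pi}\int\frac{1-e^{-isu}}{is}\left[\Big(1-\beta\,\frac{\phi_{emp}(s)\phi_K(sh)-1}{is}\Big)^{-1}-1\right]ds .$$
If the integral does not exist, any value in $[-M,M]$ may be used.

Our estimator adds a correction to $\psi_n$. Lemma 1 shows that $\psi_n(u)-\psi(u)$ is close to the centred sample mean of
$$g_u(x)=\beta(1+\varphi(u))x+\kappa\Gamma(u-x),\qquad\Gamma(y)=\int(y-z)_+\,\nu^{*2}(dz).\tag{2.3}$$
Since $\Gamma''=\delta_0+q_2$, the roughest part of $g_u(x)$ is a kink of size $\kappa$ at $u=x$. At high frequencies, the Fourier transform of the error therefore resembles $-\kappa s^{-2}(\phi_{emp}-\phi_f)$. We remove a data-driven fraction of this noise, after tapering the sample to suppress the jump of $f$ at zero.

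Fix a $C^\infty$ function $\chi_0:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For a positive integer $r=r_n$, define
$$\chi(x)=\chi_0(rx)\,\chi_0(r(b-x)),\qquad y(s)=\frac1n\sum_{j=1}^n\chi(X_j)e^{isX_j}.$$
For $r\le k\le n$, introduce the frequency band $S_k=\{s:kr^5\le|s|<(k+1)r^5\}$ and put
$$w_k=\int_{S_k}\frac{ds}{s^4},\qquad\langle v_1,v_2\rangle_k=\frac1{w_k}\int_{S_k}v_1(s)\overline{v_2(s)}\,\frac{ds}{s^4},\qquad|v|_k^2=\langle v,v\rangle_k .$$
This inner product is real for Fourier transforms of real measures. With $\hat\kappa=\beta(1-\hat\rho)_+$, the proposed estimator is
$$\check\psi_n(u)=\psi_n(u)+\frac{\hat\kappa\,\chi(u)}{2\pi}\sum_{k=r}^n\frac{F_n(b)}{n|y|_k^2+1/r}\int_{S_k}e^{-isu}\,\frac{y(s)}{s^2}\,ds .\tag{2.4}$$
As usual, $\psi_n\equiv1$ when $\hat\rho\ge1$.

## 3 Assumptions and asymptotic properties

Limits are taken as $n\to\infty$ unless stated otherwise, and $C$ denotes a constant that may change from line to line.

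**Assumption K.** $K$ is real and symmetric, $\int K=1$ and $\int(1+|x|^3)|K(x)|dx<\infty$. The truncation level satisfies $M>\rho/(1-\rho)$. We write $\mu_2(K)=\int x^2K(x)dx$.

**Assumption R.** $r\to\infty$ and $\log r=o(\log n)$.

**Assumption F.**

(F1) $f$ is bounded, $\mathbb EX^4<\infty$, $\rho<1$ and $p>0$.

(F2) $f$ is Lipschitz on $[0,\infty)$ and $\int_0^\infty|f'|<\infty$.

A class of densities is called *regular* if $\sup f$, $\mathbb EX^4$, $(1-\rho)^{-1}$ and $p^{-1}$ are bounded over it.

For an integer $m\ge1$, let $H^m$ be the Sobolev space of functions on $(0,\infty)$ whose derivatives of orders $0,\dots,m$ are square integrable. No boundary condition is imposed at zero. Let $f_0\in H^m$ be a density satisfying (F1), with parameters $\rho_0,\kappa_0,p_0$. Fix $Q>0$ and $0<\delta<p_0$ with $(1+\delta)\rho_0<1$, and set
$$\mathcal F_0=\{\text{densities } f\le(1+\delta)f_0\},\qquad\mathcal F_m=\Big\{f\in\mathcal F_0\cap H^m:\int_0^\infty\big(f^{(m)}-f_0^{(m)}\big)^2\le Q\Big\}.$$
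Both classes are regular. The optimal gain on $\mathcal F_m$ will turn out to be
$$G_n(f)=\begin{cases}\dfrac{\kappa^2p^2}{9\pi^2Q}\,\dfrac{\log^2n}{n^2},&m=1,\\[3mm]\dfrac{\kappa^2}{3}\big((2m+1)Q\big)^{-\frac3{2m+1}}\left(\dfrac{(m+2)p}{\pi(m-1)n}\right)^{\frac{2m+4}{2m+1}},&m\ge2.\end{cases}\tag{3.1}$$

**Remark 1** *Assumption K allows $K$ to take negative values, so it includes kernels of higher order. Condition (F2) is needed only for the kernel estimator. The estimator (2.4) does not depend on $m$, $Q$, $\delta$ or $f_0$.*

**Proposition 1** *Under (F1),*
$$\mathbb E\|\psi_n-\psi\|^2=\frac\Sigma n+O(n^{-2}),\qquad\Sigma=\int_0^b\operatorname{Var}g_u(X)\,du>0 .\tag{3.2}$$
*Suppose also that K and (F2) hold, and that $\mu_2(K)\ne0$ or $f(0)>0$. Then there are $h_0>0$ and nonrandom functions $B_h$ such that, uniformly in $0<h\le h_0$,*
$$\Delta_n(\hat\psi_{n,h},f)=-\|B_h\|^2+O\big(n^{-1}\|B_h\|+n^{-2}\big).\tag{3.3}$$
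*As $h\to0$,*
$$\|B_h\|^2\sim\begin{cases}\frac14\kappa^2\mu_2(K)^2h^4\displaystyle\int_0^b\Big(\nu^{*2}*f(u)-\tfrac12f(0)\Big)^2du,&\mu_2(K)\ne0,\\[2mm]C_K\,\kappa^2f(0)^2h^5,&\mu_2(K)=0,\end{cases}\tag{3.4}$$
*where the integral is positive, and $C_K>0$ depends only on $K$.*

By (3.2), adding $k=o(n)$ observations lowers the error of the plug-in by $(1+o(1))k\Sigma n^{-2}+O(n^{-2})$. In this sense a gain $\Delta_n$ is worth $n^2\Delta_n/\Sigma$ claims.

**Proposition 2** *Suppose that R holds, and let $\mathcal F$ be a regular class. For each $\epsilon>0$ there is a constant $C_\epsilon$ such that, for all large $n$ and all $f\in\mathcal F$,*
$$\Delta_n(\check\psi_n,f)\ge(1-\epsilon)\frac{\kappa^2}{2\pi n}\sum_{k=r}^n\frac{w_k\,p^2}{p+n|\phi_{\chi f}|_k^2}-\frac{C_\epsilon}{n^2}.\tag{3.5}$$

In particular, on a regular class the correction costs at most a bounded number of claims, even if $f$ has no smoothness at all.

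**Proposition 3** *For the classes defined above, with suprema taken over all estimators,*
$$\limsup_{n\to\infty}\ \sup_{\tilde\psi}\inf_{f\in\mathcal F_m}\frac{\Delta_n(\tilde\psi,f)}{G_n(f)}\le1,\qquad\sup_{\tilde\psi}\inf_{f\in\mathcal F_0}\Delta_n(\tilde\psi,f)=O(n^{-2}).$$

We now obtain the main result.

**Theorem 1** *Suppose that R holds. For every integer $m\ge1$ and every class $\mathcal F_m$ as above,*
$$\lim_{n\to\infty}\ \sup_{\tilde\psi}\inf_{f\in\mathcal F_m}\frac{\Delta_n(\tilde\psi,f)}{G_n(f)}=\lim_{n\to\infty}\ \inf_{f\in\mathcal F_m}\frac{\Delta_n(\check\psi_n,f)}{G_n(f)}=1 .$$

*Proof.* By Proposition 3, it suffices to show that $\Delta_n(\check\psi_n,f)\ge(1-o(1))G_n(f)$ uniformly on $\mathcal F_m$. Let $J=\frac13\log n$ if $m=1$, and $J=1/(m-1)$ otherwise. Define $h$ by
$$Qh^{2m+1}=\frac p{\pi n}\Big(J-\frac1{2m+1}\Big).\quad\text{Then}\quad G_n(f)\sim\frac{\kappa^2ph^3}{\pi n}\Big(J+\frac13\Big).\tag{3.6}$$

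Write $(\chi f)^{(m)}=\chi(f-f_0)^{(m)}+\chi f_0^{(m)}+\Xi$, where $\Xi$ collects the terms in which $\chi$ is differentiated. The first term has squared $L^2$ norm at most $Q$. The second converges in $L^2$. Since $\mathcal F_m$ is bounded in $H^m$, the third satisfies $\|\Xi'\|_{L^2}\le Cr^{m+1}$. With $s_0=r^{m+6}$, Parseval's identity gives
$$\frac1{2\pi}\int_{|s|\ge s_0}s^{2m}|\phi_{\chi f}(s)|^2ds\le Q+o(1).\tag{3.7}$$

For $x\ge0$ and real $\alpha$, we have $p^2/(p+x)\ge(2\alpha-\alpha^2)p-\alpha^2x$. Apply this to the $k$th term of (3.5), with $\alpha_k=\min\{1,(kr^5h)^{m+2}\}$ if $kr^5\ge s_0$ and $\alpha_k=0$ otherwise. On each band $|s|$ varies by a factor of at most $1+1/r$, and $s_0=n^{o(1)}$. Therefore
$$\frac p{2\pi n}\sum_kw_k(2\alpha_k-\alpha_k^2)\sim\frac{ph^3}{\pi n}\left(\int_{s_0h}^1(2t^{m-2}-t^{2m})dt+\frac13\right)\sim\frac{ph^3}{\pi n}\Big(2J-\frac1{2m+1}+\frac13\Big).$$
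By (3.7) and (3.6),
$$\frac1{2\pi}\sum_kw_k\alpha_k^2|\phi_{\chi f}|_k^2\le(Q+o(1))h^{2m+4}\sim\frac{ph^3}{\pi n}\Big(J-\frac1{2m+1}\Big).$$
Subtracting shows that the first term in (3.5) is at least $(1-\epsilon-o(1))G_n(f)$. Since $n^{-2}=o(G_n(f))$ and $\epsilon$ is arbitrary, the result follows. $\square$

**Theorem 2** *Suppose that K, R and F hold, and that $\mu_2(K)\neq0$ or $f(0)>0$. Then, with $h_0$ as in Proposition 1,*
$$\sup_{0<h\le h_0}\Delta_n(\hat\psi_{n,h},f)\le\frac C{n^2},\qquad\frac{n^2}{\log^2n}\,\Delta_n(\check\psi_n,f)\to\infty .$$
*Thus, for large $n$, the estimator $\check\psi_n$ has a smaller mean integrated squared error on $[0,b]$ than $\psi_n$ and than every $\hat\psi_{n,h}$ with $h\le h_0$.*

*Proof.* The first statement follows from (3.3), because $-x^2+Cx/n\le C^2/(4n^2)$. Assumption F implies $f\in H^1$. The second statement follows from Theorem 1 with $m=1$, $f_0=f$ and $Q$ arbitrarily small. $\square$

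**Remark 2** *Let $K$ be a probability kernel. By (3.3) and (3.4), a bandwidth of order $n^{-1/2}$ changes the error of the plug-in by $O(n^{-2})$. A bandwidth of order $n^{-2/5}$ increases it by an amount of exact order $n^{-8/5}$.*

*The scale transform of Zhang et al. (2014) divides $u$, $c$ and the claims by a constant $\xi$. If $h$ is left unchanged, substituting $s=\xi s'$ shows that the result is exactly $\hat\psi_{n,\xi h}(u)$. So Theorem 2 covers the scaled estimator when $\xi h\le h_0$.*

## 4 Examples

We consider the three models used by Zhang et al. (2014). Each density satisfies Assumption F and belongs to $H^m$ for every $m$. By Theorem 1, for every $\epsilon>0$ the estimator $\check\psi_n$ eventually saves more than $n^{1-\epsilon}$ claims in each model. By Theorem 2, the Gaussian kernel saves at most a bounded number.

**Example 1** *Exp(1) claims, $c=1.5$, $\lambda=1$.* Here $\kappa=2/9$, $\psi(u)=\frac23e^{-u/3}$ and $\nu^{*2}*f(u)=(1+\frac23u)e^{-u/3}$. For $m=2$,
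$$G_n(f)=\frac4{243}\,(5Q)^{-3/5}\left(\frac{4(1-e^{-b})}{\pi n}\right)^{8/5}.$$
For the Gaussian kernel and fixed $u>0$, formulas (A.1) and (A.4) below give the bias
$$\frac{h^2}9\Big[\Big(1+\frac{2u}3\Big)e^{-u/3}-\frac12\Big]+o(h^2)+O(n^{-1}).$$
The term $-\frac12$ comes from the mass that the kernel moves to negative claims. It does not decay with $u$, although $\psi(u)$ does. This is consistent with the poor performance at large surplus reported by those authors.

**Example 2** *Gamma(4,1) claims, $c=8$, $\lambda=1.5$.* Here $\kappa=3/64$ and $f(0)=0$. Theorem 2 covers the kernels with $\mu_2(K)\ne0$, and makes no assertion about the others.

**Example 3** *Pareto claims with $f(x)=\frac65(1+x/5)^{-7}$, $c=1.1$, $\lambda=1$.* Here $\kappa=10/121$ and $f(0)>0$, so Theorem 2 covers every kernel satisfying K. The heavy tail affects (3.1) only through $\mu$ and $F(b)$.

## 5 Concluding remarks

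For given $\lambda/c$, $m$ and $Q$, the best gain from smoothing depends on the claim distribution only through its mean and through $F(b)$. The gain comes from the kink in the influence function, where the claim size equals the initial surplus.

Our results are asymptotic. The bands in (2.4) were chosen to keep the proofs short, and we make no claim about small samples. We have not treated an unknown Poisson intensity, non-integer smoothness, or the optimal gain at a single value of $u$.

## A Proofs of Propositions 1–3

Let $K_h=h^{-1}K(\cdot/h)$ and $K_0=\delta_0$, and put $a_h=\beta(\mathbf 1_{[0,\infty)}-K_h*F)$. Since $\|a_h-a\|_{L^1}\le Ch$, for small $h\ge0$ we may define
$$\nu_h=\sum_{j\ge0}a_h^{*j},\qquad\varphi_h(u)=\nu_h((0,u]),\qquad B_h=-(1-\rho)(\varphi_h-\varphi).$$
With $t_u(z)=(u+z)_+-z_+$, set
$$g_{h,u}(x)=\beta(1+\varphi_h(u))x+\kappa\,(\nu_h^{*2}*K_h*t_u)(-x).$$
Then $B_0=0$, and $g_{0,u}=g_u$ on $[0,\infty)$. Let $\ell_h(u)$ be the centred sample mean of $g_{h,u}(X_j)$, write $\ell=\ell_0$, and let $\hat\psi_{n,0}$ stand for $\psi_n$. Lemma 1 states that, for $0\le u\le b$,
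$$\hat\psi_{n,h}=\psi+B_h+\ell_h+R_h,\qquad\mathbb E\ell_h^4+\mathbb ER_h^2+|\mathbb E\,\ell_hR_h|\le Cn^{-2}.\tag{A.1}$$

**Proof of Proposition 1.** By (A.1),
$$\mathbb E\|\hat\psi_{n,h}-\psi\|^2=\|B_h\|^2+\frac1n\int_0^b\operatorname{Var}g_{h,u}(X)\,du+O\big(n^{-1}\|B_h\|+n^{-2}\big).\tag{A.2}$$
Since $\nu^{*2}[0,u]\le\nu[0,u]^2$, we have $g_u'\ge\beta\,\nu[0,u]\,\psi(u)>0$. Hence $\Sigma>0$, and the case $h=0$ gives (3.2).

*The bias.* Put
$$L(x)=\int_{|x|}^\infty(z-|x|)K(z)dz,\qquad L_h=h^{-1}L(\cdot/h),\qquad\Lambda(t)=\int_t^\infty L(x)dx\quad(t\ge0).$$
The function $L$ is even and bounded, with $\int(1+|x|)|L|<\infty$, $\int L=\mu_2(K)/2$ and $L''=K-\delta_0$. The function $\Lambda$ is bounded, integrable and not identically zero.

Suppose that $v$ vanishes on $(-\infty,0)$, and that $|v(x)-v(u)|\le C|x-u|$ for all $x\ge0$ and $u\in[0,b]$. Then $L_h*v(u)=v(u)\int_{-\infty}^{u/h}L+O(h)$ on $[0,b]$. Consequently,
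$$L_h*v(u)-L_h*v(0)=\frac{\mu_2(K)}2\Big(v(u)-\frac{v(0)}2\Big)-v(u)\Lambda(u/h)+O(h).\tag{A.3}$$

Let $Df$ be the distributional derivative of $f$ on $\mathbb R$, a finite measure by (F2). Then $a_h-a=-\beta h^2L_h*Df$, which has $L^1$ norm $O(h^2)$. Thus $\nu_h=\nu+\nu^{*2}*(a_h-a)+O(h^4)$ in total variation. Integrate over $(0,u]$ and apply (A.3) to $\tilde f=\nu^{*2}*f$. This gives
$$B_h(u)=\kappa h^2\left[\frac{\mu_2(K)}2\Big(\tilde f(u)-\frac{f(0)}2\Big)-\tilde f(u)\Lambda(u/h)\right]+O(h^3),\tag{A.4}$$
and (3.4) follows with $C_K=\int_0^\infty\Lambda^2$.

If $f(0)>0$, the integral in (3.4) is positive because $\tilde f(0+)=f(0)$. If $f(0)=0$, it is positive because $\tilde f\ge f$ and $p>0$. In both cases of (3.4), for small $h$,
$$\varepsilon_h:=|\mu_2(K)|h^2+h^3\le C\|B_h\|.\tag{A.5}$$

*The variance.* Since $K_h*t_u-t_u=h^2[L_h(\cdot+u)-L_h]$, we have $g_{h,u}-g_u=d_1+d_2+d_3$, where
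$$\begin{aligned}d_1(x)&=\beta(\varphi_h(u)-\varphi(u))x,\\d_2(x)&=\kappa\big((\nu_h^{*2}-\nu^{*2})*K_h*t_u\big)(-x),\\d_3(x)&=\kappa h^2\big[(\nu^{*2}*L_h)(u-x)-(\nu^{*2}*L_h)(-x)\big].\end{aligned}$$
First, $|d_1(x)|\le C|B_h(u)|x$.

Next, $\nu_h^{*2}-\nu^{*2}=(\nu_h+\nu)*\nu_h*\nu*(a_h-a)$ and $(a_h-a)*t_u=-\beta h^2L_h*f*t_u'$. Here $|t_u'|\le1$, and $\|L_h*f\|_{L^1}\le|\mu_2(K)|/2+Ch$ because $f$ has bounded variation. So $|d_2|\le C\varepsilon_h$.

Finally, $\mathbb Ed_3(X)^2\le Ch^4\|L_h\|_{L^2}^2\le Ch^3$, and
$$\operatorname{Cov}(g_u(X),d_3(X))=\kappa h^2[L_h*v(u)-L_h*v(0)],\qquad v=\nu^{*2}*\big((g_u-\mathbb Eg_u(X))f\big).$$
This $v$ is locally Lipschitz on $[0,\infty)$ and has at most linear growth, uniformly in $u\le b$. By (A.3), the covariance is $O(\varepsilon_h+h^2|\Lambda(u/h)|)$.

Together with (A.5), these bounds give
$$\int_0^b|\operatorname{Var}g_{h,u}(X)-\operatorname{Var}g_u(X)|\,du\le C(\|B_h\|+\varepsilon_h)\le C\|B_h\|.$$
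Now (3.3) follows from (A.2). $\square$

**Proof of Proposition 2.** Put $\gamma=\kappa p$, $\hat\gamma=\hat\kappa F_n(b)$ and $A_k=(n|y|_k^2+1/r)^{-1}$. Write (2.4) as $\check\psi_n=\psi_n+\hat\gamma D$, where
$$D(u)=\frac{\chi(u)}{2\pi}\sum_kA_k\int_{S_k}e^{-isu}\frac{y(s)}{s^2}ds,\qquad\text{and let}\qquad T_n=\frac1{2\pi n}\sum_kw_k\,\mathbb EA_k .$$
By Parseval's identity,
$$\|D\|^2\le\frac1{2\pi}\sum_kw_kA_k^2|y|_k^2\le\frac1{2\pi n}\sum_kw_kA_k .$$
Hence $\mathbb E\|D\|^2\le T_n$. Also $\|D\|^2\le C/n$ for every sample, since $A_k\le r$ and $\sum_kw_k\le r^{-18}$.

With $z(s)=-s^2\int e^{isu}\chi(u)\ell(u)du$, Lemma 2 gives
$$\mathbb E\langle D,\ell\rangle=-\frac1{2\pi}\sum_kw_k\,\mathbb E[A_k\langle y,z\rangle_k]=-(\gamma+o(1))T_n .$$

We have $0\le\hat\gamma\le\beta$ and $\mathbb E(\hat\gamma-\gamma)^4\le Cn^{-2}$. Therefore $\mathbb P(|\hat\gamma-\gamma|>n^{-1/4})\le C/n$, and by (A.1),
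$$\mathbb E\|\hat\gamma(\psi_n-\psi)-\gamma\ell\|^2\le Cn^{-2}.$$
It follows that
$$\begin{aligned}\Delta_n(\check\psi_n,f)&=-2\,\mathbb E\langle D,\hat\gamma(\psi_n-\psi)\rangle-\mathbb E\,\hat\gamma^2\|D\|^2\\&\ge2\gamma(\gamma+o(1))T_n-Cn^{-1}\sqrt{T_n}-(\gamma+n^{-1/4})^2T_n-Cn^{-2}\\&\ge(1-\epsilon/2)\gamma^2T_n-C_\epsilon n^{-2}\end{aligned}$$
for large $n$, uniformly on $\mathcal F$.

Finally, $n\mathbb E|y|_k^2\le n|\phi_{\chi f}|_k^2+p$. Jensen's inequality gives $\mathbb EA_k\ge(n|\phi_{\chi f}|_k^2+p+1/r)^{-1}$, and (3.5) follows. $\square$

**Proof of Proposition 3.** Fix $0<\epsilon<\delta$. Constants may depend on $\epsilon$ and on the fixed objects chosen next.

*The prior.* Choose $T>b$ with $\int_0^Tf_0\le(1+\epsilon)p_0$. As $f_0$ is continuous, there is a smooth positive function $W$ on $[0,T]$ with
$$W^2\ge f_0,\qquad\int_0^bW^2\le(1+\epsilon)p_0 .$$
Let $\zeta:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,b]$ and supported in $[0,T)$. Let $\eta$ be smooth on $[0,\infty)$ and supported in $[0,b]$, with $\eta'(0)=1$. The functions
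$$e_j(x)=\sqrt{2/T}\cos(\omega_jx),\qquad\omega_j=(j-\tfrac12)\pi/T,\qquad j\ge1,$$
form an orthonormal basis of $L^2[0,T]$. Put $v_{-1}(x)=x$, $v_0=\eta/W$ and $v_j=\zeta e_j/W$ for $j\ge1$.

Take $J$ and $h$ from (3.6) with $p=p_0$. Let $\alpha_j=\min\{1,(\omega_jh)^{m+2}\}$, and let $j_n$ be the last index with $\alpha_j<1$. Consider the densities
$$f_\theta=\frac{f_0}{Z(\theta)}\exp\Big(\sum_{j=-1}^{j_n}\theta_jv_j\Big),$$
where $Z(\theta)$ is the normalizing constant. The coordinates of $\theta$ are independent, with the following laws.

- The coordinates $\theta_{-1}$ and $\theta_0$ have a fixed smooth density with finite Fisher information, supported in $[-2d,-d]$. Here $d>0$ is small.
- For $1\le j\le j_n$, we take $\theta_j=\tau_j\xi_j$ with
$$\tau_j^2=\frac{1-\alpha_j}{(1+\epsilon)^4\,n\alpha_j}.$$
The $\xi_j$ have a fixed smooth, even, compactly supported density, with variance $1$ and Fisher information at most $1+\epsilon$. A smoothly truncated and rescaled normal density will do.

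Let $\Pi$ be the density of $\theta$. In this proof, expectations are over both $\theta$ and the sample. The quantities $\psi$, $g_u$, $\ell$ and $\kappa$ refer to $f_\theta$. By Lemma 4, $f_\theta\le(1+\epsilon)f_0$, so (A.1) holds uniformly in $\theta$.

*Integration by parts.* For $0<u<b$, Lemma 3 gives an expansion $g_u=\sum_{j\ge-1}c_jv_j$ with $c_j=c_j(\theta,u)$. Put $V_j=c_j$ for $j=-1,0$, and $V_j=(1-\alpha_j)c_j$ for $j\ge1$. With $P=\Pi(\theta)\prod_if_\theta(X_i)$ and $\partial_j=\partial/\partial\theta_j$, define
$$S(u)=\frac1n\sum_{j=-1}^{j_n}\frac{\partial_j(V_jP)}P .$$
Since $V_jP$ is smooth and compactly supported in $\theta$, we have $\mathbb E[S(u)\mid X_1,\dots,X_n]=0$.

Let $\tilde\psi$ be any estimator. Truncating it to $[0,1]$ can only increase its gain, so we assume that this has been done. Then $|\Delta_n|\le b$. The difference $D=\tilde\psi-\psi_n$ depends only on the sample, and therefore
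$$\mathbb E\,\Delta_n(\tilde\psi,f_\theta)=\mathbb E\big[-2\langle D,\psi_n-\psi-S\rangle-\|D\|^2\big]\le\mathbb E\|\psi_n-\psi-S\|^2 .\tag{A.6}$$

Since $\partial_j\log f_\theta=v_j-\int v_jf_\theta$, we can write $\ell-S=M_1-M_2$. Here $M_1$ is the centred sample mean of $\zeta W^{-1}\sum_{j\ge1}\alpha_jc_je_j$, and
$$M_2=\frac1n\sum_{j=-1}^{j_n}\mathcal D_jV_j,\qquad\mathcal D_jV=\frac{\partial_j(V\Pi)}\Pi .$$
The two terms are orthogonal, because $\mathbb E[M_1\mid\theta]=0$.

Write $\bar c_j=\sup_\theta|c_j|$. As $f_\theta\le(1+\epsilon)W^2$ on $[0,T]$,
$$\mathbb EM_1^2\le\frac{1+\epsilon}n\sum_{j\ge1}\alpha_j^2\bar c_j^2 .\tag{A.7}$$
For $j\ne k$, the operators $\partial_j$ and $\mathcal D_k$ commute, because $\Pi$ is a product. Two integrations by parts give
$$\mathbb E[\mathcal D_jV_j\,\mathcal D_kV_k]=\mathbb E[\partial_kV_j\,\partial_jV_k].$$
By Lemma 3, the sum of these terms is bounded. For the diagonal terms we use
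$$(\mathcal D_jV_j)^2\le(1+\epsilon)V_j^2(\partial_j\log\Pi)^2+C(\partial_jV_j)^2 .$$
It follows that
$$\mathbb EM_2^2\le\frac{(1+\epsilon)^2}{n^2}\sum_{j=1}^{j_n}\frac{(1-\alpha_j)^2\bar c_j^2}{\tau_j^2}+\frac C{n^2}.\tag{A.8}$$

*The constant.* Inserting $\tau_j$ and adding (A.7) and (A.8), we obtain
$$\mathbb E\|\ell-S\|^2\le\frac{(1+\epsilon)^6}n\sum_{j\ge1}\alpha_j\int_0^b\bar c_j^2\,du+\frac C{n^2}.$$
By Lemmas 3 and 4,
$$\int_0^b\bar c_j^2\,du\le\omega_j^{-4}\Big[\frac{(1+\epsilon)^3\kappa_0^2p_0}T+\frac Cj\Big].$$
Comparison with integrals gives
$$\frac1T\sum_{j\ge1}\frac{\alpha_j}{\omega_j^4}\sim\frac{h^3}\pi\Big(J+\frac13\Big),\qquad\sum_{j\ge1}\frac{\alpha_j}{j\,\omega_j^4}=o(h^3J).$$
By (3.6) and (A.1), the right side of (A.6) is therefore at most $((1+\epsilon)^9+o(1))G_n(f_0)$.

Lemma 4 gives $\mathbb P(f_\theta\notin\mathcal F_m)=o(n^{-2})$ and $G_n(f_0)\le(1+\epsilon)G_n(f_\theta)$. Since $|\Delta_n|\le b$, some $f_\theta\in\mathcal F_m$ satisfies
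$$\Delta_n(\tilde\psi,f_\theta)\le\big((1+\epsilon)^{10}+o(1)\big)G_n(f_\theta),$$
where the $o(1)$ does not depend on $\tilde\psi$. Letting $\epsilon\to0$ proves the first assertion.

*The class $\mathcal F_0$.* Repeat the argument with $j_n=n$ and $\tau_j=dj^{-5/4}$. Take $\alpha_j=0$ for $j\le n$ and $\alpha_j=1$ for $j>n$. Since $\sum_j\tau_j\le Cd$, every $f_\theta$ satisfies $f_\theta\le(1+\epsilon)f_0$ when $d$ is small. So it lies in $\mathcal F_0$, and Lemma 3 applies. As $\bar c_j\le Cj^{-2}$, both (A.7) and (A.8) are $O(n^{-2})$. Now (A.6) and (A.1) prove the second assertion. $\square$

## B Lemmas and proofs

**Lemma 1** *Under K and (F1), the expansion (A.1) holds uniformly in $u\in[0,b]$ and in all sufficiently small $h\ge0$. For $h=0$, Assumption K is not needed and the expansion is uniform over any regular class.*

*Proof.* Write $\|\cdot\|_{\mathbb P,t}$ for the $L^t(\mathbb P)$ norm, and let $\Omega=\{\int|F_n-F|\le\epsilon_0\}$. Choose $x_0$ with $\mathbb E(X-x_0)_+\le\epsilon_0/4$. On $\Omega^c$,
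$$\int_0^{x_0}|F_n-F|+\Big|\frac1n\sum_j(X_j-x_0)_+-\mathbb E(X-x_0)_+\Big|>\frac{\epsilon_0}2 .$$
The left side has fourth moment $O(n^{-2})$, so $\mathbb P(\Omega^c)\le Cn^{-2}$.

Let $\hat a_h=\beta(\mathbf 1_{[0,\infty)}-K_h*F_n)$. For small $\epsilon_0$ and $h$, the $L^1$ norms of $a_h$ and $\hat a_h$ on $\Omega$ are at most some $\rho'<1$. Under K we may take $\rho'/(1-\rho')<M$. On $\Omega$ the Fourier integral defining $\hat\varphi_{n,h}(u)$ then equals $\sum_{j\ge1}\int_0^u\hat a_h^{*j}$, and the truncation is inactive. For $h=0$, the same series gives $\psi_n$ by (2.1).

Define
$$E=\phi_{\hat a_h}-\phi_{a_h},\qquad N=\frac1{1-\phi_{a_h}},\qquad\hat N=\frac1{1-\phi_{\hat a_h}},\qquad\mathcal I[v]=\frac1{2\pi}\int\frac{1-e^{-isu}}{is}v(s)ds .$$
Then $\hat N=N+N^2E+N^3E^2+N^3\hat NE^3$ on $\Omega$. The variable $E(s)$ is a mean of i.i.d. centred terms whose $L^4(\mathbb P)$ norm is at most $C/(1+|s|)$. Put
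$$I_1=\mathcal I[N^2E],\qquad I_2=\mathcal I[N^3E^2],\qquad I_3=\mathbf 1_\Omega\,\mathcal I[N^3\hat NE^3].$$
The function $N$ is bounded, and $\hat N$ and $E$ are bounded on $\Omega$. Minkowski's inequality gives
$$\|I_1\|_{\mathbb P,4}\le Cn^{-1/2},\qquad\|I_2\|_{\mathbb P,2}+\|I_3\|_{\mathbb P,2}\le Cn^{-1},\qquad\|I_3\|_{\mathbb P,4/3}\le Cn^{-3/2}.$$

Let $\varrho=\hat\rho-\rho$. By Parseval's identity, $I_1=\int_0^u\nu_h^{*2}*(\hat a_h-a_h)$. Hence
$$\ell_h=\varrho(1+\varphi_h)-(1-\rho)I_1,\qquad\|\ell_h\|_{\mathbb P,4}+\|\varrho\|_{\mathbb P,4}\le Cn^{-1/2}.$$
On $\Omega$ we have $R_h=R'+R''$, where
$$R'=\varrho I_1-(1-\rho)I_2,\qquad R''=\mathbf 1_\Omega\big(\varrho I_2-(1-\hat\rho)I_3\big).$$
As $\varrho$ is bounded on $\Omega$, both terms have $L^2(\mathbb P)$ norm $O(n^{-1})$, and $\|R''\|_{\mathbb P,4/3}\le Cn^{-3/2}$.

The expectation of a product of three centred sample means is $n^{-2}$ times the mixed third moment of their summands. Applying this under the integral defining $I_2$, and directly to $\varrho I_1$, gives $\mathbb E\ell_hR'=O(n^{-2})$. By Hölder's inequality, $\mathbb E[\ell_hR';\Omega^c]$ and $\mathbb E\ell_hR''$ are also $O(n^{-2})$.

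On $\Omega^c$ we have $|R_h|\le C(1+|\varrho|+|\ell_h|)$. The Cauchy–Schwarz inequality gives $\mathbb E[1+\varrho^2+\ell_h^2;\Omega^c]\le Cn^{-2}$. These bounds prove (A.1). For $h=0$, the constants depend on $f$ only through upper bounds on $\mathbb EX^4$ and $(1-\rho)^{-1}$. $\square$

**Lemma 2** *Suppose that R holds. In the notation of the proof of Proposition 2, uniformly over a regular class and over $r\le k\le n$,*
$$\mathbb E[A_k\langle y,z\rangle_k]=n^{-1}(\kappa p+o(1))\,\mathbb EA_k .$$

*Proof.* Let $Y_x(s)=\chi(x)e^{isx}$, so that $|Y_x|_k=\chi(x)\le1$. By (2.3), the second derivative of $u\mapsto\chi(u)(g_u(x)-\mathbb Eg_u(X))$ is $\kappa\chi(x)\delta_x$ plus a function on $[0,b]$ bounded by $Cr^2(1+x)$. Let $Z_x$ be the Fourier transform of this second derivative. Then $z=n^{-1}\sum_jZ_{X_j}$.

On $S_k$ we have $s^{-4}/w_k\le Cr^{-5}$. Parseval's identity therefore gives
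$$|Z_x-\kappa Y_x|_k\le Cr^{-1/2}(1+x).\tag{B.1}$$
For nonrandom $v$, Parseval's identity, the boundedness of $f$ and (B.1) give
$$\mathbb E|\langle v,Y_X\rangle_k|^2\le Cr^{-5}|v|_k^2,\qquad\mathbb E|\langle v,Z_X\rangle_k|^2\le Cr^{-1}|v|_k^2 .\tag{B.2}$$

Write $Y=Y_{X_1}$, $Z=Z_{X_1}$ and $A=A_k$. Put $y'=y-Y/n$ and $A'=(n|y'|_k^2+1/r)^{-1}$. The pair $(y',A')$ is independent of $X_1$, and $\mathbb EZ=0$. By symmetry,
$$\mathbb E[A\langle y,z\rangle_k]=\mathbb E[A\langle y,Z\rangle_k]=\frac1n\mathbb E[A\langle Y,Z\rangle_k]+\mathbb E[(A-A')\langle y',Z\rangle_k].\tag{B.3}$$
Moreover,
$$\frac1A-\frac1{A'}=2\langle y',Y\rangle_k+\frac{|Y|_k^2}n,\qquad A'|y'|_k^2\le\frac1n,\qquad2A'|y'|_k\le\sqrt{\frac rn},\qquad A'\le r .$$
Hence $|A'/A-1|\le\sqrt{r/n}+r/n\to0$ for every sample.

By (B.1) and $\mathbb E\chi(X)^2=p+O(1/r)$, the first term on the right of (B.3) is $n^{-1}(\kappa p+o(1))\mathbb EA'$.

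For large $n$ we have $|A-A'|\le2A'^2(2|\langle y',Y\rangle_k|+1/n)$. Condition on $y'$ and use (B.2) with the Cauchy–Schwarz inequality. The second term is then at most, in absolute value,
$$C\,\mathbb E\big[A'^2\big(r^{-3}|y'|_k^2+n^{-1}r^{-1/2}|y'|_k\big)\big]\le\frac Cn\big(r^{-3}+n^{-1/2}\big)\mathbb EA' .$$
Since $\mathbb EA'\sim\mathbb EA$, the lemma follows. $\square$

The last two lemmas use the notation of the proof of Proposition 3.

**Lemma 3** *Suppose that $f_\theta\le(1+\epsilon)f_0$ on the support of the prior. For $0<u<b$ we have $g_u=\sum_{j\ge-1}c_jv_j$, where the $c_j$ are smooth in $\theta$. Uniformly in $\theta$, $u$ and $n$,*
$$c_j=-\omega_j^{-2}\big(\kappa W(u)e_j(u)+O(1/j)\big)\quad(j\ge1),\qquad|c_j|+|\partial_kc_j|\le\frac C{(j+2)^2}\quad(j,k\ge-1).$$

*Proof.* Take $c_{-1}=\beta\nu[0,u]$. Let $c_0$ be the derivative of $\kappa W(x)\Gamma(u-x)$ at $x=0$, and put
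$$H(x)=\kappa W(x)\Gamma(u-x)-c_0\eta(x).$$
This function vanishes on $[b,T]$, and $H'(0)=0$. Its cosine expansion gives the required representation, with
$$c_j=\int_0^THe_j=-\omega_j^{-2}\int_0^Te_j\,dH',\qquad j\ge1.\tag{B.4}$$
The measure $dH'$ is $\kappa W(u)\delta_u$ plus a function whose supremum and total variation are uniformly bounded, because $q_2$ is bounded and Lipschitz on $[0,\infty)$. The cosine coefficients of such a function are $O(1/j)$. This proves the assertions about $c_j$.

For $j\ge0$, the coefficient $c_j$ is a linear functional of the measure $\kappa\nu^{*2}$, and the functional does not depend on $\theta$. By (B.4), its norm with respect to total variation is at most $C(j+2)^{-2}$.

The map $\theta\mapsto a\in L^1$ is smooth for $\theta_{-1}<0$, and hence so is $\theta\mapsto\nu$, with $\partial_k\nu=\nu^{*2}*\partial_ka$. Since $|v_k(x)|\le C(1+x)$ uniformly in $k$, we have $\|\partial_ka\|_{L^1}+|\partial_k\kappa|\le C$. So $\partial_k\nu$ and $\partial_k(\kappa\nu^{*2})$ have bounded total variation, and the bound on $\partial_kc_j$ follows. $\square$

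We use the following concentration inequality (Boucheron et al. (2013), Theorem 6.10). Let $\xi_1,\dots,\xi_k$ be independent, with values in an interval of length $l$. If $\Phi$ is convex and has Euclidean Lipschitz constant $C_\Phi$, then for $t>0$,
$$\mathbb P\big(\Phi(\xi)>\mathbb E\Phi(\xi)+t\big)\le\exp\big(-t^2/(2l^2C_\Phi^2)\big).\tag{B.5}$$

**Lemma 4** *Consider the prior constructed for $\mathcal F_m$. If $d$ is small enough, then for all large $n$ and all $\theta$ in its support,*
$$f_\theta\le(1+\epsilon)f_0,\qquad\kappa\le(1+\epsilon)\kappa_0,\qquad G_n(f_0)\le(1+\epsilon)G_n(f_\theta).$$
*Moreover, $\mathbb P(f_\theta\notin\mathcal F_m)=o(n^{-2})$.*

*Proof.* Let $\Theta=\sum_{j=1}^{j_n}\theta_je_j$. Since $nh^{2m+1}$ is of exact order $J$,
$$\omega_j^{2m}\tau_j^2\le\frac{C(\omega_jh)^{m-1}}{jJ},\qquad1\le j\le j_n.\tag{B.6}$$
Consequently,
$$\sum_{j=1}^{j_n}\omega_j^{m-1}\tau_j\le CJ^{-1/2}\sum_{j=1}^{j_n}j^{-3/2}(\omega_jh)^{(m-1)/2}\to0 .$$
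For $m=1$ this holds because $J\to\infty$, and for $m\ge2$ by dominated convergence. The $\xi_j$ are bounded, so $\Theta,\dots,\Theta^{(m-1)}$ tend to zero uniformly in $x$ and $\theta$.

Write $f_\theta=f_*\exp(\zeta\Theta/W)$, where $f_*=f_0e^{\theta_{-1}x+\theta_0v_0}/Z(\theta)$. By dominated convergence, for small $d$ and large $n$ the quantities $Z(\theta)-1$, $\kappa-\kappa_0$, $p-p_0$ and $\|f_*-f_0\|_{H^m}$ are as small as we wish. Since $\theta_{-1}<0$, the three inequalities follow.

By the Leibniz rule,
$$f_\theta^{(m)}=f_*^{(m)}+f_\theta\,\zeta W^{-1}\Theta^{(m)}+o(1)\quad\text{in }L^2(0,\infty),$$
uniformly in $\theta$. Also $f_\theta/W\le(1+\epsilon)\sqrt{f_0}$. The functions $\omega_j^{-m}e_j^{(m)}$ are orthonormal on $[0,T]$. Hence, by (B.6), the terms with $j\le\log n$ contribute $o(1)$ to the $L^2$ norm of $\Theta^{(m)}$, uniformly in $\theta$. Thus
$$\|f_\theta^{(m)}-f_0^{(m)}\|_{L^2}\le\|f_*-f_0\|_{H^m}+(1+\epsilon)\Phi(\xi)+o(1),\tag{B.7}$$
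where
$$\Phi(\xi)=\Big\|\sqrt{f_0}\sum_{\log n<j\le j_n}\tau_j\xi_je_j^{(m)}\Big\|_{L^2[0,T]} .$$
The Riemann–Lebesgue lemma and (3.6) give
$$\mathbb E\Phi^2\le\frac{(1+\epsilon)p_0+o(1)}T\sum_{j=1}^{j_n}\omega_j^{2m}\tau_j^2\sim\frac{p_0\big(J-\frac1{2m+1}\big)}{(1+\epsilon)^3\pi nh^{2m+1}}=\frac Q{(1+\epsilon)^3}.$$

The function $\Phi$ is convex. By (B.6), its Lipschitz constant is at most
$$C\max_{\log n<j\le j_n}\omega_j^m\tau_j\le\frac C{\log n}.$$
For fixed $t>0$, (B.5) shows that $\Phi\le\mathbb E\Phi+t$ outside an event of probability at most $\exp(-t^2\log^2n/C)=o(n^{-2})$. Outside that event, the right side of (B.7) is at most
$$\|f_*-f_0\|_{H^m}+(1+\epsilon)^{-1/2}\sqrt Q+(1+\epsilon)t+o(1).$$
This is less than $\sqrt Q$ when $t$ and $d$ are small and $n$ is large. $\square$
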